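# Robust Learning of Generalized Linear Models without Knowing the Family or the Link

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient estimators with near-optimal robustness for generalized linear models (GLMs) are built from the likelihood, so they must be told the exponential family and the link function. We show that neither is needed. A single polynomial time algorithm, which only compares labels with one another, learns every GLM under every log-concave design when an $\epsilon$ fraction of the labels is corrupted adversarially. Its total variation error is $O(\epsilon\log^3(1/\epsilon))$, plus the unavoidable cost of estimating the one-dimensional marginal of the label. It uses $\tilde O(d/\epsilon^2)$ samples plus a dimension-free term. For Gaussian designs the error improves to $O(\epsilon\sqrt{\log(1/\epsilon)})$. Given trusted unlabeled data, the same guarantees hold when the covariates are corrupted too.

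## 1 Introduction

A generalized linear model [NW72] describes a label $y$ given covariates $x\in\mathbb R^d$ by a density $c(y)\exp(y\vartheta-b(\vartheta))$, where $\vartheta=\psi(\beta^{*\top}x)$ for a monotone link $\psi$. Robust estimation asks how well such a model can be learned after an adversary has rewritten an $\epsilon$ fraction of the data.

Awasthi, Das, Kong and Sen [ADKS22] showed that iteratively trimming the likelihood attains error $\epsilon^{1-o(1)}$ in Gaussian, Poisson and Binomial regression, and in a class of models with $b''$ bounded above and below. Each family needs its own proof, the link is canonical, and $\|\beta^*\|$ is bounded. More fundamentally, the estimator must know the likelihood. Yet an analyst who distrusts the data is rarely sure that the counts are Poisson and not negative binomial, or that the link is logit and not probit. A mistake of this kind affects every observation, so it cannot be charged to a small corruption budget.

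We therefore ask whether near-optimal robustness can be achieved efficiently for all GLMs at once, by an algorithm that does not know which one it faces. We show that it can. Below, $\Lambda$ is the length in total variation of the curve of label distributions that the model traverses. It does not depend on $d$. For example, $\Lambda\le1$ for binary labels and $\Lambda\le 2\sqrt m$ for Binomial labels with $m$ trials, whatever the link and $\|\beta^*\|$.

**Theorem 1.1 (Informal Theorem).** *Let $x$ have an unknown log-concave distribution, and let $y$ follow a GLM with unknown family, link and coefficient vector. Suppose an $\epsilon$ fraction of the labels is corrupted. From $\tilde O(d/\epsilon^2)+\mathrm{poly}(\Lambda/\epsilon)$ samples, a polynomial time algorithm outputs a direction $\hat w$ and a conditional law of $y$ given $\hat w^\top x$. Apart from the error in estimating the marginal law of $y$, its total variation error is*

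- *$O(\epsilon\log^3(1/\epsilon))$ for every log-concave design;*
- *$O(\epsilon\sqrt{\log(1/\epsilon)})$ for every Gaussian design.*

An error of $\Omega(\epsilon)$ is unavoidable even if the family and link are known and time is unlimited. So not knowing them costs at most logarithmic factors in the error. The theorem holds for all families with monotone likelihood ratio. These include ordinal logistic regression, the uncensored Cox model with unknown baseline hazard, and halfspaces with arbitrary thresholds. The guarantee for the direction $\hat w$ needs even less: it holds for $y=G(\beta^{*\top}x,\eta)$ with arbitrary independent noise $\eta$ and any $G$ that is nondecreasing in its first argument.

When the family is known, a one-dimensional search turns $\hat w$ into an estimate of $\beta^*$. Writing $L=\log(1/\epsilon)$, the parameter errors compare as follows.

| Model | [ADKS22], sub-Gaussian design | Here, Gaussian design | Here, log-concave design |
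|---|---|---|---|
| Gaussian | $\sigma\epsilon L$ | $\sigma\epsilon\sqrt L$ | $\sigma\epsilon L^3$ |
| Poisson | $\epsilon\exp(O(\sqrt L))$ | $\epsilon\sqrt L$ | $\epsilon L^3$ |
| Binomial | $\epsilon\sqrt{L\log(m/\epsilon)/m}$ | $\epsilon\sqrt{L/m}$ | $\epsilon L^3/\sqrt m$ |

Our second result lets the adversary change the covariates as well.

**Theorem 1.2 (Informal Theorem).** *The same guarantees hold when an $\epsilon$ fraction of the pairs $(x_i,y_i)$ is replaced, provided the learner also has uncorrupted unlabeled covariates. For a Gaussian design it is enough to know the covariance.*

**Outline of the paper.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 treats label corruption and Section 5 treats sample corruption. The remaining proofs are in the appendices.

## 2 Related Work

The closest work is [ADKS22], which builds on analyses of iterative thresholding [BJK15, SS19]. For linear regression, error $\sigma\epsilon\sqrt{\log(1/\epsilon)}$ was already known [PJL20]. Robust gradient methods give error of order $\sqrt\epsilon$ for GLMs with bounded curvature [PSBR18, JLST21], and [DCB26] obtains that order for several known single-index links. Baraud and Chen [BC20] give robust Hellinger guarantees for a general known exponential family, without a polynomial running time.

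Models with an unspecified family or link have a long history in statistics. Examples are the generalized regression model [Han87], GLMs with an unknown base measure [RG09], and distributional index models [HKZ23]. These works do not give efficient algorithms with dimension-free guarantees under corruption.

In learning theory, the Isotron [KS09] learns an unknown monotone Lipschitz link from clean data. The agnostic guarantee of [GGKS23] for such links loses a square root and depends on the norm of the coefficient vector. Under Gaussian designs, [WZDD25] approximates the optimal squared loss of monotone single-index models within a constant factor. In a GLM that optimum includes the variance of the label, so this bound does not tend to zero with $\epsilon$.

Even for noiseless binary labels, where the model is a halfspace with an arbitrary threshold, error close to linear in $\epsilon$ under all log-concave designs was obtained only recently [DKM26, Zhe26]. In that special case the constant-factor guarantee of [Zhe26] is sharper than ours. We know of no earlier efficient algorithm with error $\tilde O(\epsilon)$ for an unknown family and link.

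Several of our ingredients are borrowed. Comparing labels in pairs goes back to rank correlation estimators [Han87]. Sorting and differencing neighbors to remove an unknown function is due to Yatchew [Yat97]. Treating slabs around the current hypothesis separately is a form of localization [ABL17]. Our trimming step follows the covariance-based filters of [DKK+19, PJL20, CKMY22]. The new point is that comparisons of neighbors, normalized slab by slab, give both a stopping test and a descent direction. The main tool is an inequality valid for every monotone family (Lemma A.1).

## 3 Preliminaries

Throughout, $\epsilon$ is below a small absolute constant, $L=\log(1/\epsilon)$, and $d\ge2$. The letters $c,C$ denote positive absolute constants that may change from line to line. Running times count arithmetic operations.

**Definition 3.1 (Monotone index model).** The covariate $x$ has a log-concave density with covariance $\Sigma$. Given $x$, the label has law $P_T$, where $T=\beta^{*\top}x$ and $(P_t)_{t\in\mathbb R}$ is a stochastically nondecreasing family of laws on $\mathbb R$. The model has *monotone likelihood ratio* (MLR) if the $P_t$ have densities $f_t$ with respect to a common measure and
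$$f_t(y)f_{t'}(y')\ge f_t(y')f_{t'}(y)\qquad\text{for all }t<t',\ y<y'.$$

Every GLM with a monotone link has MLR, after changing the sign of $\beta^*$ if necessary. Intercepts and dispersion parameters are absorbed into $(P_t)$.

**Definition 3.2 (Corruption model).** An adversary inspects $n$ independent samples. Under *label corruption* it changes at most $\epsilon n$ labels. Under *sample corruption* it changes at most $\epsilon n$ pairs $(x_i,y_i)$.

We measure the distance between label distributions by how often a comparison orders them correctly. For independent $Y\sim P_t$ and $Y'\sim P_{t'}$, let
$$\rho(t,t')=|\mathbb E\,\mathrm{sign}(Y'-Y)|.$$

**Lemma 3.3.** *In a monotone index model:*

1. *$\mathbb E\,\mathrm{sign}(Y'-Y)=\rho(t,t')\,\mathrm{sign}(t'-t)$, and $\rho(t,t')$ does not decrease when the interval between $t$ and $t'$ is enlarged.*
2. *$\rho(t,t'')\le2\rho(t,t')+2\rho(t',t'')$ for all $t,t',t''$.*
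3. *$\rho(t,t')\le2\,\mathrm{TV}(P_t,P_{t'})$. Under MLR, also $\rho(t,t')\ge \mathrm{TV}(P_t,P_{t'})$.*

**Definition 3.4 (Deficiency).** For a direction $w$, let $S=w^\top x$. Let $T,\tilde T$ be conditionally independent copies of $\beta^{*\top}x$ given $S$. Put
$$\delta(s)=\mathbb E[\rho(T,\tilde T)\mid S=s],\qquad D(w)=\mathbb E\,\delta(S).$$

Thus $D(w)$ measures how much information about the label is lost by keeping only $w^\top x$.

**Definition 3.5 (Length).** Let $\kappa(t)$ be $t$ clipped to the interval between the $\epsilon$ and $1-\epsilon$ quantiles of $T$. Let $\ell(t)$ be the length, in total variation, of the curve $s\mapsto P_{\kappa(s)}$ over $s\le t$. We write $\Lambda$ for an upper bound on $\max(1,\sup\ell)$.

For labels with $k$ values, $\sup\ell\le k-1$, because each value of the distribution function is monotone in $t$. For an exponential family, $\sup\ell\le\frac12\int\sqrt{b''(\vartheta)}\,d\vartheta$ over the clipped range. This is at most $\pi\sqrt m/2$ for Binomial labels, and at most the square root of the largest mean in that range for Poisson labels.

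A preliminary whitening step (Appendix C) lets us assume $\mathbb Ex=0$ and $\frac12I\preceq\Sigma\preceq2I$. Except in Theorem 4.4, we reparametrize the family so that $\|\beta^*\|=1$. For a unit vector $w$ we write
$$\beta^*/\|\beta^*\|=w\cos\theta+u\sin\theta,\qquad u\perp w,\quad\|u\|=1,\quad\theta\in[0,\pi].$$

## 4 Label Corruption

### 4.1 Algorithm

The algorithm sorts the data along its current direction and compares the labels of neighbors. The pairs of neighbors are grouped into *blocks*. For each $p\in\{\frac14,\frac18,\dots\}$ with $p\ge\epsilon L^2$, there are two blocks of *level* $p$:
$$\{i:pn<i\le2pn\}\quad\text{and}\quad\{i:pn<n-i\le2pn\}.$$

The map $\mathrm{round}$ normalizes a vector and then moves it by at most $n^{-5}$ into a fixed set $\mathcal W$ of unit vectors with $\log|\mathcal W|\le Cd\log n$. Normalized grid points will do. Let $K$ be a large absolute constant and let $\gamma=\sqrt\epsilon/L^2$.

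> **Algorithm 1: Descent by neighbor comparisons**
>
> *Procedure* $\mathrm{Direction}(w)$
>
> 1. Renumber the examples in increasing order of $w^\top x_i$. For $i<n$, set $Z_i=(I-ww^\top)(x_{i+1}-x_i)$ and $\xi_i=\mathrm{sign}(y_{i+1}-y_i)$.
> 2. For each block $J$, of level $p$, compute
> $$g_J=\frac1n\sum_{i\in J}\xi_iZ_i,\qquad A_J=\frac1n\sum_{i\in J}Z_iZ_i^\top,\qquad a_J=\big(p\,g_J^\top A_J^{+}g_J\big)^{1/2}.$$
> 3. If $a_J\le K\epsilon L^2$ for all $J$, halt the whole algorithm with output $w$. Otherwise return $g_J/\|g_J\|$ for a block that violates this bound.
>
> *Main loop*
>
> 4. Round a uniformly random unit vector to get $w_0$. Set $w\leftarrow\mathrm{round}(\mathrm{Direction}(w_0))$ and $r\leftarrow3/2$.
> 5. While $r\ge4/(n\epsilon)$, set $w\leftarrow\mathrm{round}\big(w+\frac{\gamma r}4\mathrm{Direction}(w)\big)$ and then $r\leftarrow(1-\gamma^2/64)r$.
> 6. Output $w$.

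**Theorem 4.1 (Log-concave design).** *Consider any monotone index model with an $\epsilon$ fraction of label corruption, and let $n\ge Cd\epsilon^{-2}\log^5n$. Algorithm 1 runs for $O(\epsilon^{-1}L^4\log n)$ iterations. With probability $0.99$, its output $\hat w$ satisfies*
$$D(\hat w)=O(\epsilon L^3)\qquad\text{or}\qquad\sin\theta\le 4/(n\epsilon).$$
*If also $n\ge\Lambda/\epsilon^2$, the first bound holds in either case.*

**Theorem 4.2 (Gaussian design).** *Suppose the design is Gaussian. Run Algorithm 1 with the single block $\{i:3\epsilon n<i<(1-3\epsilon)n\}$ of level $p=1$, the threshold $K\epsilon\sqrt L$, and a small constant $\gamma$. Then Theorem 4.1 holds with $O(\log n)$ iterations and with $\epsilon\sqrt L$ in place of $\epsilon L^3$.*

From now on, $\alpha$ denotes $\epsilon L^3$ in the setting of Theorem 4.1 and $\epsilon\sqrt L$ in that of Theorem 4.2.

To estimate the whole model we add a histogram step. Let $\nu$ be the marginal law of the clean label, and let $\hat\nu$ be any estimate of it, possibly computed from the same data. Cut the axis of $\hat w^\top x$ into *index cells* of width $h=\epsilon/\Lambda$. Put $h'=\epsilon^2/\Lambda$. The *label cells* are the empirical label quantiles of orders $h',2h',\dots$, taken as singletons, together with the open intervals that remain.

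Define $\hat P_x$ as follows. Draw a label cell according to its empirical frequency in the index cell of $x$. Then draw $y$ from $\hat\nu$ conditioned on that label cell. Conditional laws on null cells are arbitrary.

**Theorem 4.3 (Unknown family and link).** *In the setting of Theorem 4.1 or 4.2, suppose the model has MLR and also $n\ge CL\Lambda^2/\epsilon^5$. With probability $0.98$,*
$$\mathbb E_x\,\mathrm{TV}\big(\hat P_x,\,P_{\beta^{*\top}x}\big)\le O(\alpha)+2\,\mathrm{TV}(\hat\nu,\nu).$$

For labels with $k$ values, the empirical distribution has $\mathrm{TV}(\hat\nu,\nu)=O(\epsilon+\sqrt{k/n})$.

**Theorem 4.4 (Parameter error).** *In the setting of Theorem 4.1 or 4.2, suppose the model has MLR, the design is centered, and $\|\Sigma^{1/2}\beta^*\|\le R$. Suppose that for some $\lambda>0$,*
$$c_1\min(1,\lambda|t-t'|)\le\mathrm{TV}(P_t,P_{t'})\le C_1\lambda|t-t'|\qquad(t\in\mathbb R,\ |t'|\le2R),$$
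*and that $n\ge\lambda/\epsilon^2$. Treat $R,c_1,C_1$ as constants. With probability $0.98$, some multiple $\hat\beta$ of $\hat w$ satisfies $\|\Sigma^{1/2}(\hat\beta-\beta^*)\|=O(\alpha/\lambda)$. If $(P_t)$ is known, such a multiple can be found by bisection.*

The hypothesis holds with $\lambda=1/\sigma$, $1$ and $\sqrt m$ for Gaussian, Poisson and Binomial regression respectively. This gives the table in Section 1. If the link is unknown, the norm of $\beta^*$ is not identifiable.

**Remark 4.5 (What cannot be improved).**

- Error $\Omega(\epsilon)$ is necessary. By changing labels, the adversary can turn one logistic model into another at total variation distance $\epsilon/2$.
- A term for the marginal is necessary. With a constant link, the problem is exactly that of learning $\nu$.
- The sample size must grow with $\Lambda$, even if $\beta^*$ and $\nu$ are known. Let $T$ be uniform on $[0,k]$. On $(j-1,j]$, let the label be $2j-1$ or $2j$, chosen either by a fair coin or by the half of the interval that contains $T$. All $2^k$ such models have MLR, the same $\nu$, and length at most $2k$. With $k/2$ samples, half of the intervals are unseen, so the worst-case expected error is at least $1/8$.

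### 4.2 Proof Sketch

**Neighbors cancel the unknown family.** Two neighbors have almost the same value of $w^\top x$. Their true indices therefore differ by about $\sin\theta\,\langle Z_i,u\rangle$. By Lemma 3.3, the expected value of $\xi_i\langle Z_i,u\rangle$ is then about $\mathbb E[\rho(T_i,T_{i+1})\,|\langle Z_i,u\rangle|]$. This is nonnegative for every family.

**Monotonicity makes the signal linear in the deficiency.** Anti-concentration alone would bound this expectation below by a multiple of $(\mathbb E\rho)^2$, which leads to error $\sqrt\epsilon$. But $\rho$ grows with the interval between its arguments, so it cannot concentrate on pairs that are close together. Lemma A.1 turns this into a lower bound linear in $\mathbb E\rho$.

**Blocks put signal and corruption on one scale.** The signal is proportional to the conditional spread of $u^\top x$ given $w^\top x$. In the tails of a log-concave law this spread can be polynomially small in $\epsilon$. Within one block it varies only by a constant factor, in every direction. In the corresponding norm, the adversary moves $g_J$ by $O(\epsilon L)$.

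**A large statistic certifies its own direction.** Let $D_J$ be the block's share of the deficiency. Up to corruption, $a_J$ is at most $CLD_J$, while the normalized component of $g_J$ along $u$ is at least $cD_J$. If $a_J$ is large, then $D_J$ is large and $g_J$ points toward $\beta^*$. If every $a_J$ is small, then every $D_J$ is small.

### 4.3 Proof for Log-Concave Design

The sketch is made precise by the following lemma, proved in Appendix A.4.

**Lemma 4.6 (Halt or descend).** *With probability $0.995$, the following holds for every $w\in\mathcal W$ with $\sin\theta\ge1/(n\epsilon)$. If $\mathrm{Direction}(w)$ halts, then $D(w)\le C\epsilon L^3$. Otherwise it returns a unit vector $e\perp w$ with $\langle e,\beta^*\rangle\ge\gamma\sin\theta$.*

*Proof of Theorem 4.1.* The number of iterations follows from the schedule for $r$. If a call to Direction halts, Lemma 4.6 gives one of the two alternatives. Suppose no call halts.

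The random start has $\sin\theta\ge1/(n\epsilon)$ except with probability $O(1/(n\epsilon))$. The first returned vector then has positive inner product with $\beta^*$, so $\|w-\beta^*\|\le r$ after line 4. We show that line 5 preserves this inequality. Let $w^+=w+\gamma re/4$.

If $\|w-\beta^*\|\le r/2$, then $\|w^+-\beta^*\|\le3r/4$. Otherwise, since $\|w-\beta^*\|\le 3/2$, we have $\sin\theta\ge\frac12\|w-\beta^*\|\ge r/4\ge1/(n\epsilon)$. Lemma 4.6 gives
$$\|w^+-\beta^*\|^2\le r^2-2\cdot\frac{\gamma r}4\cdot\frac{\gamma r}4+\frac{\gamma^2r^2}{16}=r^2\Big(1-\frac{\gamma^2}{16}\Big).$$
As $\|w^+\|\ge1$, normalizing is projection onto the unit ball and does not increase the distance to $\beta^*$. Rounding adds at most $n^{-5}\le\gamma^2r/64$. So the inequality is preserved, and at the end $\sin\theta\le r<4/(n\epsilon)$.

It remains to bound $D(w)$ when $\sin\theta\le4/(n\epsilon)$. Lemma 3.3 and the triangle inequality give
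$$D(w)\le4\epsilon+2\,\mathbb E|\ell(T)-\ell(\tilde T)|\le4\epsilon+4\,\mathbb E|\ell(T)-\ell(S\cos\theta)|.$$
A fixed point $a$ lies between $T$ and $S\cos\theta$ only if $|S\cos\theta-a|\le|u^\top x|\sin\theta$. By Fact D.1, this has probability at most $C\sin\theta$. Integrating over the level sets of the monotone function $\ell$ gives $D(w)\le4\epsilon+C\Lambda\sin\theta$. This is $O(\epsilon)$ when $n\ge\Lambda/\epsilon^2$. ∎

## 5 Result for Sample Corruption Model

When covariates are corrupted, a single difference $Z_i$ can dominate $g_J$. We trim the differences until their second moments are no larger than those of trusted data. Suppose the learner has $n$ uncorrupted unlabeled draws from the design, which the adversary may also see. Only differences of these draws are used. So for a Gaussian design with known covariance, the learner can generate them itself.

### 5.1 Algorithm

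> **Algorithm 2: Descent by trimmed neighbor comparisons**
>
> Run Algorithm 1 with line 2 replaced by the following steps for each block $J$.
>
> 1. Compute $A_J$ from the trusted covariates, sorted along $w$.
> 2. For the differences $Z_i$ of the corrupted sample, use semidefinite programming to find $\omega\in[0,1]^J$ with
> $$\sum_{i\in J}(1-\omega_i)\le5\epsilon n,\qquad\frac1n\sum_{i\in J}\omega_iZ_iZ_i^\top\preceq\Big(1+\frac{\epsilon L}p\Big)A_J.$$
> 3. Set $g_J=\frac1n\sum_{i\in J}\omega_i\xi_iZ_i$ and $a_J=(p\,g_J^\top A_J^+g_J)^{1/2}$.

**Theorem 5.1 (Sample corruption).** *Theorems 4.1–4.4 hold under an $\epsilon$ fraction of sample corruption, with Algorithm 2 in place of Algorithm 1.*

The proof is in Appendix B. It rests on the fact that replacing one example changes only a constant number of the pairs of neighbors, whichever direction is used for sorting.

## 6 Conclusion

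Under log-concave designs, an efficient learner can be nearly optimally robust for all GLMs without knowing the family or the link. Three questions remain open. We do not know the best power of the logarithm. Our designs neither contain nor are contained in the sub-Gaussian designs of [ADKS22], and our argument does not cover discrete covariates. Finally, for non-Gaussian designs under sample corruption, we do not know whether the covariance alone can replace the trusted covariates.

## A Label Corruption Proofs

### A.1 Comparisons of labels

*Proof of Lemma 3.3.* Part 1 follows from stochastic monotonicity and $\rho(t,t)=0$.

For part 2, by part 1 it suffices to treat $t_1<t_2<t_3$ and bound $\rho(t_1,t_3)$. Let $F$ be the distribution function of the average of the three laws. Replace each label $y$ by an independent uniform point of $[F(y-),F(y)]$. This breaks ties symmetrically, preserves $\rho$ and the stochastic order, and makes the laws atomless. Their quantile functions satisfy $Q_1\le Q_2\le Q_3$, and for $i<j$,
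$$\rho(t_i,t_j)=2\,\mathrm{area}\{(a,b):0<a<b<1,\ Q_j(a)>Q_i(b)\}.$$
If $Q_3(a)>Q_1(b)$ and $z=(a+b)/2$, then $Q_3(a)>Q_2(z)$ or $Q_2(z)>Q_1(b)$. The maps $(a,b)\mapsto(a,z)$ and $(a,b)\mapsto(z,b)$ halve areas. This proves part 2.

For part 3, replacing $Y'$ by an independent copy of $Y$ makes the expected sign zero and changes it by at most $2\,\mathrm{TV}(P_t,P_{t'})$. Under MLR, for $t<t'$ the integrand in
$$\rho(t,t')=\iint_{y<y'}\big(f_t(y)f_{t'}(y')-f_{t'}(y)f_t(y')\big)$$
is nonnegative, and it is antisymmetric in $(y,y')$. Hence $\rho(t,t')=\mathrm{TV}(P_t\otimes P_{t'},P_{t'}\otimes P_t)\ge\mathrm{TV}(P_t,P_{t'})$. ∎

**Lemma A.1.** *If $T,T'$ are independent with densities bounded by $1/\sigma$, then*
$$\mathbb E\big[\rho(T,T')\,|T-T'|\big]\ge\frac\sigma{32}\,\mathbb E\rho(T,T').$$

*Proof.* Call the left side $M$, and let $m,m'$ be medians of $T,T'$. We use the fact that a nonnegative variable with density at most $2/\sigma$ has mean at least $\sigma/4$. The event $\{T<T'\}$ is covered by three events.

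First consider $\{T<T',\ T\le m'\}$. Fix $T=t\le m'$ and condition on $T'>t$. The conditional density of $T'$ is at most $2/\sigma$. Both $\rho(t,T')$ and $T'-t$ are nondecreasing in $T'$, so they are nonnegatively correlated. Hence this event contributes at most $4M/\sigma$ to $\mathbb E\rho$.

The event $\{T<T',\ T'\ge m\}$ contributes at most $4M/\sigma$ by the same argument with $T'$ fixed.

The remaining event is $\{m'<T<T'<m\}$. It is empty unless $m'<m$, and on it $\rho\le\rho(m',m)$. The event $\{T\ge m,\ T'\le m'\}$ has probability $1/4$. On that event $\rho\ge\rho(m',m)$, and the conditional mean of $T-T'$ is at least $\sigma/2$. So $\rho(m',m)\le8M/\sigma$.

These contributions total $16M/\sigma$. The event $\{T>T'\}$ is symmetric. ∎

### A.2 Geometry of a block

Fix $w$ and a block $J$ of level $p$. We treat the lower block; the upper one is symmetric. Let $I_J$ be the interval between the $p/2$ and $3p$ quantiles of $S$. Let $\mu_J$ be the design conditioned on $S$ lying below its $4p$ quantile. For $v\perp w$, define
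$$\|v\|_J^2=\min_{b\in\mathbb R}\mathrm{Var}_{\mu_J}(v^\top x-bS).$$
This is a Euclidean norm on $w^\perp$. We write $\|\cdot\|_J^*$ for its dual.

**Lemma A.2.** *Let $v\perp w$ be nonzero and $V=v^\top x$.*

1. *For $s\in I_J$, the conditional density of $(V-\mathbb E[V\mid S=s])/\|v\|_J$ at $z$, given $S=s$, is at most $Ce^{-c|z|}$. In particular, $c\|v\|_J^2\le\mathrm{Var}(V\mid S=s)\le C\|v\|_J^2$.*
2. *$c\sqrt{p/L}\,\|v\|\le\|v\|_J\le CL\|v\|$.*
3. *Both $|I_J|\,\|v\|$ and the variation of $s\mapsto\mathbb E[V\mid S=s]$ on $I_J$ are at most $CL\|v\|_J$.*

*Proof.* Take $\|v\|=1$, and let $f$ be the density of $(S,V)$. Under $\mu_J$, let $\bar z=(\bar s,\bar v)$ be the mean of $(S,V)$ and let $\tau^2$ be the variance of $S$. Put $\sigma=\|v\|_J$, and let $b$ attain the minimum. The map
$$\Phi(s,z)=\Big(\frac{s-\bar s}\tau,\ \frac{z-\bar v-b(s-\bar s)}\sigma\Big)$$
makes the conditioned law isotropic. Its density $\tilde f$ is log-concave, and $\tilde f\circ\Phi=\tau\sigma f/(4p)$ on the conditioning half-plane.

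Under $\mu_J$, the interval $I_J$ runs from the $1/8$ to the $3/4$ quantile. By Fact D.1, the first marginal of $\tilde f$ is at least $c$ there, and $\tilde f(s,z)\le Ce^{-c|z|}$. So the conditional density of the second coordinate is at most $Ce^{-c|z|}$, and its mean is $O(1)$. This proves part 1.

Since $f$ has exponential tails and $p\ge\epsilon$, each of $\|\bar z\|,\tau,\sigma$ is at most $CL$. From $\tilde f(0)\ge c$ and $f\le C$ we get
$$\tau\sigma\ge cp.\tag{1}$$

Because $\tilde f$ is positive on a disc of constant radius, the half-plane contains all points within $c\tau$ of $\bar z$. Let $B$ be a disc of constant radius about the origin on which $f\ge c$. Put $\zeta=c'\tau/L$ with $c'$ small. Then the disc $B'=(1-\zeta)\bar z+\zeta B$ lies in the half-plane.

By log-concavity, $f\ge\min(f(\bar z),c)\ge cf(\bar z)$ on $B'$. So $\tilde f\ge c$ on $\Phi(B')$, which forces $\|\Phi\|\le C$ on $B'$. The second coordinate of $\Phi$ has gradient of norm $\sqrt{1+b^2}/\sigma$, and $B'$ has radius $c\tau/L$. Therefore
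$$\tau\sqrt{1+b^2}\le CL\sigma.\tag{2}$$
Together, (1) and (2) give $\sigma^2\ge cp/L$, which completes part 2.

Chebyshev's inequality gives $|I_J|\le C\tau$, so (2) bounds $|I_J|$ and $|b|\,|I_J|$ by $CL\sigma$. Up to an affine function of slope $b$ and a rescaling of $s$, the conditional mean of $V$ equals
$$\sigma\int z\tilde f(s,z)\,dz\Big/\int\tilde f(s,z)\,dz.$$
Each function $s\mapsto\tilde f(s,z)$ is unimodal with maximum at most $Ce^{-c|z|}$. So both integrals have size and variation $O(1)$, and the denominator is at least $c$. This proves part 3. ∎

### A.3 Concentration

In this subsection all quantities refer to the clean sample sorted along $w$. Let $S_i=w^\top x_i$ and $T_i=\beta^{*\top}x_i$. Write $\mathbb E_S$ for expectation given $S_1,\dots,S_n$. Under this conditioning the examples are independent. Define
$$\bar g_J=\mathbb E_S\,g_J,\qquad D_J=\frac1n\sum_{i\in J}\mathbb E_S\,\rho(T_i,T_{i+1}).$$
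Let $I_J'\subset I_J$ be the interval between the $p$ and $2p$ quantiles of $S$, and put
$$q_J(v)=2\,\mathbb E\big[\mathrm{Var}(v^\top x\mid S)\,\mathbf 1\{S\in I_J'\}\big].$$
This quadratic form does not depend on the sample. By Lemma A.2, it lies between $cp\|v\|_J^2$ and $Cp\|v\|_J^2$.

**Lemma A.3.** *With probability $0.998$, the following hold for all $w\in\mathcal W$, all blocks $J$, and all $v\perp w$ with $\|v\|_J=1$.*

1. *$S_i,S_{i+1}\in I_J$ for $i\in J$, and $D(w)\le\frac1n\sum_{i\le n}\delta(S_i)+\epsilon$.*
2. *$|v^\top A_Jv-q_J(v)|\le C\epsilon$.*
3. *$\frac1n\sum_{i\in J}\omega_i\langle Z_i,v\rangle^2\le C\epsilon L^2$ whenever $\omega\in[0,1]^J$ and $\sum_i\omega_i\le10\epsilon n$.*
4. *$|\langle g_J-\bar g_J,v\rangle|\le C\epsilon$.*

*Proof.* Parts 2–4 bound linear or quadratic forms in $v$. So it suffices to prove them on a $1/4$-net of the unit sphere of $\|\cdot\|_J$. For an integer $H$ of order $d\log n$, there are at most $e^{H/2}$ triples $(w,J,v)$. Apart from the single event of Fact D.2, each bound below fails with probability $O(e^{-H})$ for a fixed triple. A union bound then finishes the proof.

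By the Dvoretzky–Kiefer–Wolfowitz inequality, the empirical distribution function of $S$ is within $\epsilon$ of the true one. Together with Hoeffding's inequality for $\delta$, this gives part 1.

Write $\langle Z_i,v\rangle=W_i+\Delta_i$, where $\Delta_i=\mathbb E_S\langle Z_i,v\rangle$. By Lemma A.2, $\sum_{i\in J}|\Delta_i|\le CL$, and each $W_i$ has conditional tails bounded by $Ce^{-cz}$. The pairs $(W_i,\xi_i)$ with $i$ odd are conditionally independent, as are those with $i$ even. We apply concentration to the two classes separately.

Put $M=C\log n$, so that $\Pr_S(|W_i|>M)\le n^{-2}$. A union bound over subsets shows that at most $2H$ indices have $|W_i|>M$, except with probability $2n^{-H}$. By Lemma A.2, $\|v\|^2\le C/\epsilon$. Applying Fact D.2 to the at most $4H$ points in these pairs gives
$$\sum_{i\in J}W_i^2\mathbf 1\{|W_i|>M\}\le C\epsilon^{-1}H\log^2n+CL^2\le C\epsilon n.\tag{3}$$
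The same bound holds with $|W_i|$ in place of $W_i^2$. The conditional expectations of both sums are $O(1)$.

Next consider the variables $W_i^2$, $W_i^2\mathbf 1\{|W_i|>CL\}$ and $\xi_iW_i$, each multiplied by $\mathbf 1\{|W_i|\le M\}$. They are bounded by $M^2$. Since $\epsilon^2n\ge CHM^4$, Hoeffding's inequality puts each of their sums within $\epsilon n$ of its conditional mean. With (3), this gives
$$\Big|\sum_{i\in J}(W_i^2-\mathbb E_SW_i^2)\Big|+\sum_{i\in J}W_i^2\mathbf 1\{|W_i|>CL\}+\Big|\sum_{i\in J}(\xi_iW_i-\mathbb E_S\,\xi_iW_i)\Big|\le C\epsilon n.$$
The drift terms are negligible, because $\sum|\Delta_i|\le CL$, $\sum\Delta_i^2\le CL^2$ and $\sum|\Delta_iW_i|\le CL\sqrt n$ are all $O(\epsilon n)$. Parts 3 and 4 follow.

For part 2, note that $\mathbb E_SW_i^2=\mathrm{Var}(V\mid S=S_i)+\mathrm{Var}(V\mid S=S_{i+1})$. These variances are bounded on $I_J$. By the bound on the empirical distribution function, their sum over $J$ is within $O(\epsilon n)$ of
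$$2\sum_{k\le n}\mathrm{Var}(V\mid S=S_k)\,\mathbf 1\{S_k\in I_J'\}.$$
This sum does not depend on the ordering, so it is a sum of bounded independent variables with mean $nq_J(v)$. Hoeffding's inequality gives part 2. ∎

### A.4 Proof of Lemma 4.6

Assume the event of Lemma A.3. Now let $g_J$ denote the vector computed from the corrupted data, while $\bar g_J$ and $D_J$ still refer to the clean data. The adversary changes at most $2\epsilon n$ of the signs $\xi_i$. Parts 3 and 4 of Lemma A.3, with Cauchy–Schwarz, give the first bound below. Part 2 and $p\ge\epsilon L^2$ give the second:
$$\|g_J-\bar g_J\|_J^*\le C\epsilon L,\qquad c\|g_J\|_J^*\le a_J\le C\|g_J\|_J^*.\tag{4}$$
The rest of the proof uses the corrupted data only through (4).

**Upper bound on the statistic.** Given the covariates, a clean sign $\xi_i$ has mean $\rho_i\,\mathrm{sign}(T_{i+1}-T_i)$, where $\rho_i=\rho(T_i,T_{i+1})$. For $\|v\|_J=1$, the exponential tails of $W_i$ give $\mathbb E_S[\rho_i|W_i|]\le CL\,\mathbb E_S\rho_i+\epsilon$. Summing over $J$, adding the drift and using (4), we get
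$$\|g_J\|_J^*\le CL\,D_J+C\epsilon L.\tag{5}$$

**Lower bound on the signal.** We have $T_{i+1}-T_i=(S_{i+1}-S_i)\cos\theta+\langle Z_i,u\rangle\sin\theta$. The gaps $S_{i+1}-S_i$ sum to at most $|I_J|$. Hence
$$\langle\bar g_J,u\rangle\sin\theta\ge\frac1n\sum_{i\in J}\mathbb E_S\big[\rho_i\,|T_{i+1}-T_i|\big]-\frac{|I_J|}n.$$
By Lemma A.2, the conditional densities of $T_i$ and $T_{i+1}$ are at most $C/(\|u\|_J\sin\theta)$, and $|I_J|\le CL\|u\|_J$. Apply Lemma A.1, divide by $\sin\theta\ge1/(n\epsilon)$, and use (4). This gives
$$\langle g_J,u\rangle\ge\|u\|_J\,(cD_J-C\epsilon L).\tag{6}$$

**If the procedure halts.** Every block has $\|g_J\|_J^*\le CK\epsilon L^2$, so (6) gives $D_J\le CK\epsilon L^2$. Applying part 2 of Lemma 3.3 with $T_{i+1}$ as the intermediate point gives $\delta(S_i)\le4\,\mathbb E_S\rho_i$. There are $O(L)$ blocks, and they miss $O(\epsilon L^2n)$ indices. By part 1 of Lemma A.3,
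$$D(w)\le4\sum_JD_J+O(\epsilon L^2)=O(\epsilon L^3).$$

**If it does not halt.** The chosen block has $\|g_J\|_J^*\ge cK\epsilon L^2$. For large $K$, (5) gives $D_J\ge c\|g_J\|_J^*/L\ge cK\epsilon L$. The first term in (6) therefore dominates, and
$$\langle g_J,u\rangle\ge c\,\|u\|_J\,\|g_J\|_J^*/L.$$
By Lemma A.2, $\|u\|_J\ge c\sqrt{\epsilon L}$ and $\|g_J\|_J^*\ge c\|g_J\|/L$. So $e=g_J/\|g_J\|$ satisfies $\langle e,u\rangle\ge c\sqrt\epsilon\,L^{-3/2}\ge\gamma$. Since $e\perp w$, we get $\langle e,\beta^*\rangle\ge\gamma\sin\theta$. ∎

### A.5 Gaussian design

*Proof of Theorem 4.2.* Put $\|v\|_J^2=\mathrm{Var}(v^\top x\mid S)$. This does not depend on the value of $S$, and it is within a factor $2$ of $\|v\|^2$. Let $I_J$ run from the $\epsilon$ to the $1-\epsilon$ quantile, so that $|I_J|\le C\sqrt L$. Let $q_J(v)=2\|v\|_J^2$.

The conditional means are linear in $S$, and the $W_i$ are Gaussian. The proof of Lemma A.3 therefore applies with the cutoff $C\sqrt L$ in place of $CL$, and part 3 improves to $C\epsilon L$. Consequently (4) and (6) hold with $\epsilon\sqrt L$ in place of $\epsilon L$. The single block misses $O(\epsilon n)$ indices, so halting implies $D(w)=O(\epsilon\sqrt L)$ when $\sin\theta\ge1/(n\epsilon)$.

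In place of (5) we use independence. Suppose $v$ is orthogonal to $u$ in the inner product of $\|\cdot\|_J$. Then given $S$, the variable $v^\top x$ is independent of $(u^\top x,y)$. So only the drift contributes to $\langle\bar g_J,v\rangle$, and
$$\|g_J\|_J^*\le|\langle g_J,u\rangle|/\|u\|_J+C\epsilon\sqrt L.$$
By (6), $\langle g_J,u\rangle/\|u\|_J\ge-C\epsilon\sqrt L$. Hence $a_J>K\epsilon\sqrt L$ with $K$ large implies $\langle g_J,u\rangle\ge\frac12\|u\|_J\|g_J\|_J^*\ge c\|g_J\|$. This is Lemma 4.6 with constant $\gamma$, and the argument of Section 4.3 applies unchanged. ∎

### A.6 Unknown family and link

*Proof of Theorem 4.3.* By Theorem 4.1 or 4.2, $D(\hat w)=O(\alpha)$. Let $P$ be the law of a fresh clean example $(x,Y)$. Put $S=\hat w^\top x$, and let $A$ and $B$ be the example's index cell and label cell. We write $\mathcal L$ for conditional laws under $P$.

**Step 1: the index cell predicts the label.** By convexity of total variation and part 3 of Lemma 3.3,
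$$\mathbb E\,\mathrm{TV}\big(\mathcal L(Y\mid x),\mathcal L(Y\mid S)\big)\le D(\hat w).$$
Replacing $P_t$ by $P_{\kappa(t)}$ changes $P$ by at most $2\epsilon$. Let $f$ be the density of $(S,u^\top x)$. After this replacement, $(S,Y)$ has the measure-valued density
$$s\mapsto\int f(s,z)\,P_{\kappa(s\cos\theta+z\sin\theta)}\,dz.$$
For fixed $z$, the variation of the integrand in $s$ is at most $C\Lambda\max_sf(s,z)\le C\Lambda e^{-c|z|}$. So the density has variation at most $C\Lambda$. Averaging it over each index cell changes the law by at most $Ch\Lambda=C\epsilon$.

Under the averaged law, $Y$ depends on $S$ only through $A$. By Fact D.3 and convexity, both $\mathcal L(Y\mid S)$ and $\mathcal L(Y\mid A)$ are within $C\epsilon$ of the averaged conditional law in expectation. Therefore
$$\mathbb E\,\mathrm{TV}\big(\mathcal L(Y\mid x),\mathcal L(Y\mid A)\big)=O(\alpha).\tag{7}$$

**Step 2: the histogram is accurate.** For fixed $w$, all but $\epsilon$ of the mass lies in $O(L/h)$ fixed index cells. Consider the sets obtained by choosing a union of $O(1/h')$ label intervals in each of these cells. This class has VC dimension $O(L/(hh'))=O(L\Lambda^2/\epsilon^3)$.

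By the VC inequality and a union bound over $\mathcal W$, with probability $0.99$ all their clean empirical frequencies are accurate to within $\epsilon$. Corruption changes a frequency by at most $\epsilon$. So the observed law of $(A,B)$ is within $C\epsilon$ of the true law in total variation. By Fact D.3 and (7), the law used by $\hat P_x$ to draw its label cell is within $O(\alpha)$ of $\mathcal L(B\mid x)$ in expectation.

**Step 3: the position within a label cell does not matter.** For a law $Q$ of $(x,Y)$ and a law $\pi$ on $\mathbb R$, let $Q^\pi$ be the law obtained by redrawing $Y$ from $\pi(\cdot\mid B)$. By Step 2, the joint law defined by $\hat P_x$ is within $O(\alpha)$ of $P^{\hat\nu}$. It remains to show that
$$\mathrm{TV}(P,P^{\hat\nu})\le C\epsilon+2\,\mathrm{TV}(\nu,\hat\nu).$$

Let $N=\lfloor\ell(T)/\epsilon\rfloor$. For each possible value $j$, pick $t_j$ with $\lfloor\ell(t_j)/\epsilon\rfloor=j$. Let $Q$ be the model in which the label has law $P_{\kappa(t_N)}$, and let $\nu'$ be its label marginal. Then $\mathrm{TV}(P,Q)\le3\epsilon$. By Fact D.3, $\mathrm{TV}(Q^{\nu'},Q^{\hat\nu})\le2\,\mathrm{TV}(\nu',\hat\nu)$. So it suffices to prove $\mathrm{TV}(Q,Q^{\nu'})\le C\epsilon$.

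Under $Q$, the label depends on $x$ only through $N$. So $\mathrm{TV}(Q,Q^{\nu'})$ is the expected distance between the laws of $N$ given $Y$ and given $B$. Put $G_j(y)=Q(N\le j\mid Y=y)$. Then
$$\mathrm{TV}(Q,Q^{\nu'})\le\mathbb E_Q\min\Big(1,\sum_j\big|G_j(Y)-\mathbb E_Q[G_j(Y)\mid B]\big|\Big).$$

Singleton cells contribute nothing. By MLR, each $G_j$ is monotone, so its oscillations over the cells sum to at most $1$. Cells of $\nu'$-mass at most $2h'$ therefore contribute at most $2h'(\Lambda/\epsilon+1)\le4\epsilon$. Every other cell has observed frequency at most $h'$, which is less than half its $\nu'$-mass. By Step 2, these cells have total $\nu'$-mass $O(\epsilon)$. ∎

### A.7 Parameter error

*Proof of Theorem 4.4.* Work in the whitened coordinates, where $\|\beta^*\|\le\sqrt2R$. Let $V,\tilde V$ be conditionally independent copies of $u^\top x$ given $S$. By Fact D.1, the density of $(S,V,\tilde V)$ is at least $c$ on a cube of constant size about the origin. Part 3 of Lemma 3.3 then gives
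$$D(\hat w)\ge c\min(1,\lambda\|\beta^*\|\sin\theta).$$
Since $n\ge\lambda/\epsilon^2$, either alternative in Theorem 4.1 or 4.2 implies $\|\beta^*\|\sin\theta=O(\alpha/\lambda)$. So the multiple $z^*\hat w$, with $z^*=\|\beta^*\|\cos\theta$, has the required accuracy.

If the family is known, put $S_i=\hat w^\top x_i$ and
$$\Psi(z)=\frac1n\sum_{i:|S_i|\le1}\mathrm{sign}(S_i)\ \mathbb E_{Y\sim P_{zS_i}}\mathrm{sign}(y_i-Y).$$
This function is nonincreasing for any data. Consider the two points $z_\pm=z^*\pm C'\alpha/\lambda$, which are determined by $\hat w$. By Hoeffding's inequality and a union bound over $\mathcal W$, each $\Psi(z_\pm)$ is within $3\epsilon$ of its clean expectation.

Replacing the label law $P_T$ by $P_{z^*S}$ changes that expectation by at most $2C_1\lambda\,\mathbb E|T-z^*S|=O(\alpha)$. After the replacement, the expectation is
$$\mp\,\mathbb E\big[\rho(z_\pm S,z^*S)\,\mathbf 1\{|S|\le1\}\big],$$
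which has magnitude at least $c\min(1,C'\alpha)$. For large $C'$ and small $\epsilon$, we get $\Psi(z_-)>0>\Psi(z_+)$. Bisection therefore finds $z^*$ to within $O(\alpha/\lambda)$. ∎

## B Handling Sample Corruption

*Proof of Theorem 5.1.* Apply Lemma A.3 both to the clean labeled sample and to the trusted covariates. The histogram step and the function $\Psi$ use only averages of bounded functions of single examples, so their analysis is unchanged. It remains to prove (4). Its second bound follows as before.

Deleting a point from a sorted list destroys at most two pairs of neighbors, and inserting one destroys at most one. The position of a surviving point shifts by at most $\epsilon n$. So each observed block is obtained from the clean block by replacing at most $5\epsilon n$ pairs $(Z_i,\xi_i)$.

Fix $v$ with $\|v\|_J=1$. The pairs common to both blocks have second moment in direction $v$ at most
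$$q_J(v)+C\epsilon\le(1+\epsilon L/p)\,v^\top A_Jv.$$
Here second moments are normalized by $1/n$. The indicator of the common pairs is therefore a feasible choice of $\omega$.

Now take any feasible $\omega$. Its total weighted second moment is at most $q_J(v)+C\epsilon L$. Compared with the full clean block, the common pairs lack total weight at most $10\epsilon n$. By Lemma A.3, their weighted second moment is at least $q_J(v)-C\epsilon L^2$. So the new pairs have weighted second moment at most $C\epsilon L^2$.

There are at most $5\epsilon n$ new pairs. By Cauchy–Schwarz, they contribute at most $C\epsilon L$ in absolute value to $\langle g_J,v\rangle$. The missing clean weight accounts for at most $C\epsilon L$ for the same reason. With part 4 of Lemma A.3, this proves (4).

For a Gaussian design, these second moments are $O(\epsilon L)$, and the same calculation gives $C\epsilon\sqrt L$. ∎

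## C Non-identity Covariance

Split the data at random into two halves. Under sample corruption, split the trusted covariates too. Let $\hat\Sigma$ be the empirical covariance of the first half of the uncorrupted covariates. At our sample size, $\frac12\hat\Sigma\preceq\Sigma\preceq2\hat\Sigma$ with probability $0.999$ [Rud99, ALPT10].

Run the algorithm on the second half after applying $\hat\Sigma^{-1/2}$, and map the output back. The clean second half is independent of $\hat\Sigma$, and its corruption rate is at most doubled. The deficiency and the total variation error do not depend on coordinates. The angle $\theta$ refers to the whitened coordinates. Algorithms 1 and 2 are invariant under translations, and a translation only shifts the grid of index cells. So the analysis may assume $\mathbb Ex=0$.

## D Auxiliary Lemmas

**Fact D.1 (Log-concave densities; see [LV07, Section 5]).** Log-concavity is preserved by marginalization and by conditioning on a halfspace. Let $f$ be a log-concave density in dimension one or two, with mean zero and covariance between $\frac12I$ and $2I$. Then $f(z)\le Ce^{-c\|z\|}$ everywhere, and $f(z)\ge c$ for $\|z\|\le c$. In dimension one, $f\ge c$ between the $1/8$ and $7/8$ quantiles.

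**Fact D.2 ([ALPT10, Theorem 3.6]).** Let $x_1,\dots,x_n\in\mathbb R^d$ be i.i.d., centered and log-concave, with covariance at most $2I$. With probability $0.999$, for every nonempty $U\subseteq[n]$ and every unit vector $v$,
$$\sum_{i\in U}(v^\top x_i)^2\le C\,(d+|U|\log^2n).$$
The cited theorem assumes $n\le e^{\sqrt d}$. The form above follows by appending independent Gaussian coordinates until the dimension is at least $\log^2n$.

**Fact D.3.** For two laws $P,Q$ of a pair $(U,V)$,
$$\mathbb E_{U\sim P}\,\mathrm{TV}\big(P(\cdot\mid U),Q(\cdot\mid U)\big)\le2\,\mathrm{TV}(P,Q).$$
Indeed, the left side is the distance from $P$ to the law with the $U$-marginal of $P$ and the conditional laws of $Q$. That law is within $\mathrm{TV}(P,Q)$ of $Q$.
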